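# Universal Consistency of Univariate Density Estimation with a Squared Exponential Logistic Gaussian Process Prior

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that the univariate logistic Gaussian process prior of Tokdar (2007), which has a squared exponential covariance and light tailed hyperpriors, gives an $L_1$ consistent posterior at every density on $[0,1]$. The density need not be continuous, bounded, or in the Kullback-Leibler support of the prior. The same is true for every stationary Hölder covariance with a unimodal spectral density, provided that the amplitude and the inverse bandwidth have independent, light tailed priors and the latter is bounded away from zero. An example shows that unimodality cannot simply be dropped. It follows that any fixed positive, continuous prior guess on the real line gives consistency whatever the tails of the data. The proof also shows that maximum entropy solutions of the moment problem on $[0,1]$ converge in $L_1$ to every density, including those of infinite entropy.

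Keywords and Phrases: Bayesian nonparametrics, Hardy spaces, Maximum entropy, Posterior consistency.

## 1 Introduction

A logistic Gaussian process prior models a density as the normalized exponential of a Gaussian process (Leonard 1978; Lenk 1988). Tokdar (2007) made these priors computable for general covariances, worked in practice with the squared exponential covariance, and carried the model to unbounded supports through a transformation. His case for the method rests in part on the size of the class of densities that it can recover.

That class has been studied through Kullback-Leibler neighborhoods, following Schwartz (1965). Tokdar and Ghosh (2007) obtain consistency at continuous densities. Van der Vaart and van Zanten (2008, 2009) give rates for smooth, bounded log densities, and Kim et al. (2026) do so for finite rank conditional models. On the half line, Tokdar, Jiang and Cunningham (2024) treat bounded, continuous, regularly varying densities by using a heavy tailed transformation.

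This approach has a definite limit. Sample paths are bounded, so a density $f_0$ on $[0,1]$ with $\int f_0\log f_0=\infty$ is at infinite Kullback-Leibler divergence from every density in the model. Such densities arise from ordinary data: a Cauchy sample transformed by a normal distribution function has one. Kernel estimates are $L_1$ consistent at all densities (Devroye 1983), and Eggermont and LaRiccia (1999) transfer $L_1$ results from kernel estimates to a penalized root density estimate. We know of no published result of this kind for a logistic Gaussian process posterior.

We prove one in dimension one. It covers the squared exponential prior exactly as specified in Section 5 of Tokdar (2007). Under conditions on the hyperprior, it also covers every stationary Hölder covariance with a unimodal spectral density.

The difficulty is that tall spikes of $f_0$, with small total mass $\delta$, can contribute $n\delta\log n$ to the log likelihood. A visible error over the rest of the domain costs only a multiple of $n$. The posterior might therefore give up the bulk of the density to sharpen its fit to the spikes, and for some covariances it does. One cannot exclude this by cutting the spikes out of the fitted log density, because the squared exponential covariance admits only entire functions.

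Our solution is to multiply the fitted log density by a complex analytic function and to correct the product so that it is real and nonnegative. Analytic cut-offs are a standard tool in the interpolation theory of Hardy spaces (Jones 1983; Kislyakov 1999), and the idea of using them comes from there. The new ingredients are a cut-off whose cost is proportional to the mass of the spikes, whatever their height, and a positivity property of unimodal spectra under such cut-offs. The first of these also removes the finite entropy assumption from the convergence theorem of Borwein and Lewis (1991), in the case of power moments on an interval.

Section 2 describes the priors and Section 3 states the main theorem. Section 4 presents the four lemmas behind it. Section 5 gives an inconsistent prior, and Section 6 treats the real line and polynomial exponential families. Section 7 discusses limitations. The proofs are in the Appendix.

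## 2 Logistic Gaussian Process Priors

For $w\in C[0,1]$ put $f_w=e^w/\int_0^1e^w$. Given $\gamma=(\tau,\beta)\in(0,\infty)^2$, let $W$ be a centered Gaussian process with covariance $\sigma_\gamma(s,t)=\tau^2\sigma_0(\beta s,\beta t)$, and let $\gamma\sim H$. The prior $\Pi$ is the law of $f_W$. We use three conditions.

**(A1)** $\sigma_0(s,t)=\int e^{i\omega(s-t)}S(\omega)\,d\omega$, where $S$ is an even probability density that is nonincreasing on $(0,\infty)$.

**(A2)** For some $c>0$ and $0<q\le1$, we have $\sigma_0(s,s)-2\sigma_0(s,t)+\sigma_0(t,t)\le c^2|s-t|^{2q}$.

**(A3)** Under $H$, the parameters $\tau$ and $\beta$ are independent, and $N=(1+\tau)^{1/q}(1+\beta)$ satisfies $E\exp(N^b)<\infty$ for some $b>1$. Either $\sigma_0(s,t)=e^{-(s-t)^2}$, or $\beta$ is bounded away from zero.

**Remark** Conditions (A1) and (A2) hold for the squared exponential, rational quadratic, powered exponential, Matérn and sinc covariances. Condition (A2) lets us take $W$ to have continuous paths.

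**Remark** A fixed $\gamma$ satisfies (A3). So does the prior of Tokdar (2007), where $\sigma_0$ is squared exponential, $q=1$, $\tau^2$ has a gamma distribution and $\beta$ has a doubly exponential tail. This follows from $N^{3/2}\le(1+\tau)^{7/4}+(1+\beta)^{21/2}$.

We write $K(f,g)=\int f\log(f/g)$ and identify a density with its measure. The empirical distribution of $\mathbf y=(y_1,\dots,y_n)$ is $P_n$.

## 3 Consistency at Every Density

**Theorem 3.1** *Assume (A1)-(A3). Let $y_1,y_2,\dots$ be independent draws from an arbitrary density $f_0$ on $[0,1]$. Then, with probability one,*
$$\Pi(\|f_W-f_0\|_1>\epsilon\mid\mathbf y)\to0\quad\text{for every }\epsilon>0.$$
*In particular, the predictive density $E(f_W\mid\mathbf y)$ converges to $f_0$ in $L_1$.*

**Remark** Among densities, each set $\{f:\int f\log f\le k\}$ is closed in $L_1$ and has empty interior. The Kullback-Leibler support of $\Pi$ is therefore meager. In the sense of category, most of the densities covered by the theorem lie outside the reach of Schwartz's method.

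## 4 Reduction to the Posterior Mode

Let $\mathbb H_\gamma$ be the reproducing kernel Hilbert space of $\sigma_\gamma$ on $[0,1]$, with norm $\|\cdot\|_\gamma$. For a probability measure $P$, the functional
$$n\int\log f_w\,dP-\tfrac12\|w\|_\gamma^2\tag{1}$$
is continuous and strongly concave on $\mathbb H_\gamma$. Its unique maximizer $w$ satisfies
$$\langle w,u\rangle_\gamma=n\int u\,d(P-f_w)\quad(u\in\mathbb H_\gamma),\qquad w=n\int\sigma_\gamma(\cdot,t)\,d(P-f_w)(t).\tag{2}$$
We call $f_w$ the *fit* of $P$. For $P=P_n$ it is a penalized likelihood estimate of the kind studied by Leonard (1978) and Silverman (1982). In that case we denote the maximizer by $\hat w_\gamma$, the fit by $\hat f_\gamma$ and the maximum by $\Psi_\gamma$. Let $m_\gamma=E(\prod_if_W(y_i)\mid\gamma)$ be the marginal likelihood.

**Lemma 4.1** *Let $\sigma_0$ be stationary and satisfy (A2), and let $n\ge2$.*

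*(i) For every sample and every $\gamma$, we have $m_\gamma\le e^{\Psi_\gamma}$, $0\le\Psi_\gamma\le Cn\log(nN)$ and $\|\hat w_\gamma\|_\gamma^2\le Cn\log(nN)$, where $C$ depends only on $c$ and $q$.*

*(ii) Fix $a<1$ and $\epsilon>0$. Uniformly over all samples and all $\gamma$ with $N\le n^a$,*
$$m_\gamma=e^{\Psi_\gamma+o(n)},\qquad\Pi(\|f_W-\hat f_\gamma\|_1>\epsilon\mid\mathbf y,\gamma)\to0.$$

### 4.1 Analytic Test Functions

Let $\mathcal A$ be the class of bounded analytic functions on $(\mathbb C\cup\{\infty\})\setminus[0,1]$ that are real on $\mathbb R\setminus[0,1]$ and extend continuously to $(0,1)$ from the upper half plane. Values on $(0,1)$ always mean these limits.

Let $f$ be positive and continuous on $[0,1]$. A *test function for $f$* is a real, nonnegative function on $(0,1)$ of the form
$$\phi=Y-X\log f,\qquad X,Y\in\mathcal A,\quad\operatorname{Re}X\ge0.$$
Multiplying $f$ by a positive constant does not change its test functions.

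**Lemma 4.2** *Assume (A1). If $f$ is the fit of a bounded density $p$, for any $n$ and $\gamma$, then $\int\phi p\le\int\phi f$ for every test function $\phi$ for $f$.*

The next lemma is the main step. It provides a test function that imitates the negative log density in the bulk and is bounded on average over the spikes.

**Lemma 4.3** *There are absolute constants $A,C\geq1$ with the following property. Let $D$ be a real Hölder continuous function on $[0,1]$, put $\rho=(e^D-1)^+$, and suppose that $\int\rho\le\delta$, where $0<\delta\le1/10$. Then $e^D$ has a test function $\phi$ such that*
$$\int_0^1\Big(\frac{\phi}{A+D^-}-1\Big)^2\le C\delta,\qquad\int_0^1\phi\rho\le C\delta.\tag{3}$$

**Remark** The constants depend on neither $\sup D$ nor the smoothness of $D$. This is what eliminates the factor $\log n$ described in the Introduction.

### 4.2 From Weak to Strong Convergence

**Lemma 4.4** *Let $f_k$ be positive, Hölder continuous densities on $[0,1]$ that converge weakly, as measures, to a density $f_0$. Suppose that for every choice of test functions $\phi_k$ for $f_k$ there are functions $p_k\ge0$ with $\|p_k-f_0\|_1\to0$ and $\int\phi_kp_k\le\int\phi_kf_k$. Then $\|f_k-f_0\|_1\to0$.*

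## 5 An Example of Inconsistency

Stationarity and full support do not suffice for Theorem 3.1. Put $k_i=8^i$, let $n_1<n_2<\cdots$ be integers, and define
$$\sigma_0(s,t)=e^{-(s-t)^2}+\sum_{i\ge1}n_i^{-1/2}\sum_{j=1}^{k_i}\cos\big(2\pi3^jn_i(s-t)\big),\qquad f_0=\sum_{i\ge1}2^{-i}h_i,$$
where $h_i$ is the uniform density on $[0,(6\cdot3^{k_i}n_i)^{-1}]$. Fix $\gamma=(1,1)$.

**Theorem 5.1** *If $n_i$ increases fast enough, then $\sigma_0$ satisfies (A2) and $W$ has full support in $C[0,1]$. Nevertheless, with probability one under $f_0$, there is an $\epsilon>0$ such that $\Pi(\|f_W-f_0\|_1<\epsilon\mid\mathbf y)\to0$ along $n=n_i$.*

## 6 Two Consequences

### 6.1 When the Support is $\mathbb R$

Fix a positive, continuous density $g$ on $\mathbb R$ with distribution function $G$, and model the unknown density as $f_W(G(y))g(y)$. The map $f\mapsto(f\circ G)g$ is an $L_1$ isometry from the densities on $[0,1]$ onto those on $\mathbb R$. The posterior of $W$ is the one obtained from the observations $G(y_i)$. Theorem 3.1 thus gives the following result.

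**Corollary 6.1** *Under (A1)-(A3), the posterior of $(f_W\circ G)g$ is almost surely $L_1$ consistent at every density on $\mathbb R$.*

**Remark** Tokdar (2007, Section 6.3) advises choosing the guess with tails as heavy as those of the data. When the guess is fixed, this is not needed for consistency. A normal guess recovers a Cauchy density, although every density in the model is at infinite Kullback-Leibler divergence from it.

### 6.2 Polynomial Exponential Families

Let $\mathcal E_m$ be the family of densities on $[0,1]$ whose logarithm is a polynomial of degree at most $m$. If $P$ has more than $m$ support points, standard exponential family theory gives a unique $f_m[P]\in\mathcal E_m$ with the same first $m$ moments as $P$. This is the maximum entropy density for those moments, and $f_m[P_n]$ is the maximum likelihood estimate in $\mathcal E_m$.

Mead and Papanicolaou (1984) establish weak convergence of $f_m[f_0]$ to $f_0$. Borwein and Lewis (1991) obtain $L_1$ convergence when $f_0$ has finite entropy. Barron and Sheu (1991) analyze $f_m[P_n]$ when $\log f_0$ is smooth.

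**Theorem 6.2** *Let $f_0$ be any density on $[0,1]$. Then $\|f_m[f_0]-f_0\|_1\to0$. Moreover, for independent draws from $f_0$, if $m_n\to\infty$ and $m_n/n\to0$, then $\|f_{m_n}[P_n]-f_0\|_1\to0$ almost surely.*

## 7 Discussion

In dimension one, the prior of Tokdar (2007) recovers every density. The reason lies in the shape of its spectrum, since Theorem 5.1 exhibits a stationary prior with the same support that fails.

The proof uses functions of one complex variable, and we make no claim about higher dimensions. The results concern the exact posterior, not its approximation on a finite set of nodes. On the real line they require a fixed guess, with no prior on its parameters. We have not tried to find the weakest form of (A3).

## Appendix: Proofs

We use the Cameron-Martin formula, Dudley's bound and the Gaussian correlation inequality (Royen 2014). For the bounded difference and Vapnik-Chervonenkis inequalities see Devroye and Lugosi (2001). We also use the classical facts that the Cauchy integral is bounded on $L_k$ for $1<k<\infty$ (Riesz), is of weak type $(1,1)$ (Kolmogorov), and locally preserves Hölder continuity (Privalov); see Garnett (1981). For $F\in\mathcal A$, Cauchy's formula reads
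$$F(z)=F(\infty)+\frac1\pi\int_0^1\frac{\operatorname{Im}F(t)}{t-z}\,dt.\tag{4}$$

**Proof of Lemma 4.1** By (A2),
$$\|\sigma_\gamma(\cdot,s)-\sigma_\gamma(\cdot,t)\|_\gamma\le c(N|s-t|)^q.\tag{5}$$
Bound $\int e^w$ from below by its integral over an interval of length $h=N^{-1}n^{-1/(2q)}$ containing $t$. This gives $\log f_w(t)\le\log(1/h)+c\|w\|_\gamma/\sqrt n$. Since (1) vanishes at $w=0$,
$$0\le\Psi_\gamma\le n\log(1/h)+c\sqrt n\,\|\hat w_\gamma\|_\gamma-\tfrac12\|\hat w_\gamma\|_\gamma^2.$$
The bounds on $\Psi_\gamma$ and $\|\hat w_\gamma\|_\gamma$ follow.

For every $u\in C[0,1]$,
$$\int\log\frac{f_{\hat w_\gamma+u}}{\hat f_\gamma}\,dP_n=\int u\,d(P_n-\hat f_\gamma)-K(\hat f_\gamma,f_{\hat w_\gamma+u}).\tag{6}$$
By (2), the linear functional in the Cameron-Martin formula for the shift $\hat w_\gamma$ is $u\mapsto n\int u\,d(P_n-\hat f_\gamma)$. If $V$ has the prior law of $W$ given $\gamma$, it follows that for Borel sets $B$,
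$$E\Big[1_B(W)\prod_if_W(y_i)\,\Big|\,\gamma\Big]=e^{\Psi_\gamma}E\Big[1_B(\hat w_\gamma+V)\,e^{-nK(\hat f_\gamma,f_{\hat w_\gamma+V})}\Big].\tag{7}$$
In particular $m_\gamma\le e^{\Psi_\gamma}$.

Fix $\eta>0$ and divide $[0,1]$ into $\lceil C_\eta N\rceil$ equal intervals. By (5) and Dudley's bound, for large $C_\eta$ the oscillation of $V$ on any one interval is at most $\eta$ with probability at least $1/2$. At any one endpoint, $|V|\le\eta$ with probability at least $c_\eta/N$. The correlation inequality gives $\Pr(\|V\|_\infty\le2\eta)\ge\exp\{-C_\eta'N\log(2N)\}$, which is $e^{-o(n)}$ for $N\le n^a$. On this event the divergence in (7) is at most $4\eta$. As $\eta$ is arbitrary, $m_\gamma=e^{\Psi_\gamma+o(n)}$. By (7) and Pinsker's inequality, the posterior probability in (ii) is at most $e^{-n\epsilon^2/2+o(n)}$. $\square$

**Proof of Lemma 4.2** Let $f=f_w$ and $\mu=p-f$, extended by zero to $\mathbb R$. Then $\mu\in L_2$ and $\int\mu=0$. Extend $w$ to $\mathbb R$ by the second formula in (2). Put
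$$b_r(x)=\frac1{2\pi}\int_0^re^{i\omega x}\hat\mu(\omega)\,d\omega,\qquad\hat\mu(\omega)=\int e^{-i\omega t}\mu(t)\,dt.$$
Each $b_r$, $0<r\le\infty$, lies in the Hardy space $H^2$ of the upper half plane, and $\mu=b_\infty+\bar b_\infty$.

The spectral density $S_\gamma(\omega)=\tau^2\beta^{-1}S(\omega/\beta)$ is nonincreasing on $(0,\infty)$. Hence $2\pi nS_\gamma(\omega)=\nu((\omega,\infty))$ for almost every $\omega>0$, where $\nu$ is a positive measure with $\int r\,\nu(dr)<\infty$. Therefore
$$w=\int(b_r+\bar b_r)\,\nu(dr).$$
This integral converges in $L_2$, because $|\hat\mu(\omega)|\le2|\omega|$ gives $\|b_r\|_2=O(\min(1,r))$.

After absorbing a multiple of $X$ into $Y$, write $\phi=Y-Xw$. This formula defines a function that is real almost everywhere on $\mathbb R$, and $Y-Y(\infty)\in H^2$. A product of two $H^2$ functions has integral zero. Hence
$$\int\phi\mu=2\operatorname{Re}\int_{\mathbb R}(\phi-Y(\infty))\,b_\infty=-2\operatorname{Re}\int\Big(\int_{\mathbb R}Xb_\infty\bar b_r\Big)\nu(dr).$$
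The function $X(b_\infty-b_r)$ belongs to $e^{irx}H^2$, and so it is orthogonal to $b_r$. The inner integral thus equals $\int X|b_r|^2$, whose real part is nonnegative. $\square$

**Proof of Lemma 4.3** Constants are absolute except where noted, and norms are over $(0,1)$.

*Step 1: an analytic majorant.* Define
$$\lambda(t)=\frac{t(1-t)}{t(1-t)+\delta},\qquad\zeta(z)=\frac{\delta(1-2z)}{z(1-z)+\delta},\qquad v(z)=\frac1\pi\int_0^1\frac{\lambda(t)\rho(t)}{t-z}\,dt.$$
On $(0,1)$ we have
$$\frac1\lambda=1+\frac\delta t+\frac\delta{1-t},\qquad\frac\zeta\lambda=\frac\delta t-\frac\delta{1-t},\qquad|\zeta|=(1-\lambda)|1-2t|.\tag{8}$$
The function $\lambda\rho$, extended by zero, is Hölder continuous. So $v$ is Hölder continuous on the closed upper half plane, where $\operatorname{Im}v\ge0$, and $\operatorname{Im}v=\lambda\rho$ on $(0,1)$. Since $\lambda\le\min(t,1-t)/\delta$, we have $|v|\le1/\pi$ on $\mathbb R\setminus(0,1)$.

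With principal branches, the functions
$$\kappa=\frac v{1+\sqrt{1-v^2}},\qquad M_0=\log\frac{1+\sqrt{1-v^2}}2=-\log(1+\kappa^2)$$
therefore belong to $\mathcal A$. On $(0,1)$ they satisfy $|\kappa|\le\min(1,|v|)$, $\operatorname{Im}\kappa\ge0$, $v=2\kappa/(1+\kappa^2)$, and
$$\operatorname{Re}M_0=\log(1+|v|)+O(1),\qquad|\operatorname{Im}M_0|\le\pi/2,\qquad|M_0|\le C\log(1+|v|).$$

A second term accounts for the endpoints. Let $x_-<0$ and $x_+>1$ be the roots of $z(1-z)+\delta$, so that $\zeta(z)=\sum_\pm\delta/(z-x_\pm)$. Put
$$L(z)=\log\frac{z-1}z-\pi\kappa(z),\qquad M_1(z)=\sum_\pm\delta\,\frac{L(z)-L(x_\pm)}{z-x_\pm},\qquad M=M_0+M_1.$$
The function $M$ is analytic off $[0,1]$, including at infinity, and real on $\mathbb R\setminus[0,1]$. Since $L(x_\pm)=\pm\log\delta+O(1)$, for $0<t\le1/2$ we get
$$M_1(t)=\zeta(t)\{\log(\delta/t)+O(1)\}+O(\delta\log(1/\delta)).$$
In this range $0\le\zeta\le\min(1,2\delta/t)$ and $1-\zeta\le2t/\delta$. Symmetric estimates hold for $t\ge1/2$. Thus $\operatorname{Re}M_1=\log(1/\lambda)+O(1)$, and on $(0,1)$,
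$$\operatorname{Re}M=\log\frac{1+|v|}\lambda+O(1),\qquad\operatorname{Im}M=\operatorname{Im}M_0+\pi\zeta(1-\operatorname{Im}\kappa).\tag{9}$$
Kolmogorov's inequality bounds the measure of $\{|v|>s\}$ by $C\delta/s$. Combining this with the estimates above and with $D^+=\log(1+\rho)$ gives
$$\int_0^1\big\{|M|^k+|\zeta|^k+\min(1,|v|)^k+(D^+)^k\big\}\le C\delta,\qquad k=2,4.\tag{10}$$

*Step 2: the test function.* Put $\Phi=A+M-D$ and $\vartheta=\arg\Phi$ on $(0,1)$. Since $(1+|v|)/\lambda\ge1+\rho\ge e^D$, (9) gives $\operatorname{Re}\Phi\ge A-O(1)$ and $|\operatorname{Im}\Phi|\le3\pi/2$. A large absolute constant $A$ therefore makes $|\Phi|$ uniformly as large, and $|\vartheta|$ uniformly as small, as we require below. Define
$$X(z)=\exp\Big(-\frac1\pi\int_0^1\frac{\vartheta(t)}{t-z}\,dt\Big),\qquad Y=(A+M)X.$$
Then $X(\infty)=1$ and $\operatorname{Re}X\ge0$. On $(0,1)$, $X$ is continuous with argument $-\vartheta$, so
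$$\phi=Y-XD=X\Phi=|X||\Phi|>0.$$

To see that $X,Y\in\mathcal A$, we examine the endpoints. In this paragraph only, constants may depend on $D$ and $\delta$. Near $0$ we have $M(z)=-\log(-z)+R(z)$, where $R$ is Hölder continuous in the closed upper half plane and $R(0)$ is real. Put $\Phi_0(z)=A+R(0)-D(0)-\log(-z)$. The function $\vartheta-\arg\Phi_0$, taken to be zero for $t\le0$, is Hölder continuous near $0$. Up to sign it is the boundary value of the bounded imaginary part of $\log(X\Phi_0)$. By Privalov's theorem, $\log(X\Phi_0)$ is bounded near $0$. Consequently
$$|X(z)|\asymp\frac1{\log(1/|z|)},\qquad|\operatorname{Im}X(t)|=O\Big(\frac1{\log^2t}\Big).\tag{11}$$
The same argument applies at $1$. Hence $X$ and $Y$ are bounded, and $X$ tends to zero at both endpoints.

*Step 3: the first bound in (3).* By (4) and Riesz's theorem, for $k=2,4$,
$$\|X-1\|_k\le C\|\operatorname{Im}X\|_k\le C\|\vartheta\|_k+C\|\vartheta\|_\infty\|X-1\|_k.$$
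For large $A$ the last term can be absorbed, and $|\vartheta|\le|M|$. So $\|X-1\|_k^k\le C\delta$ by (10). Next, $\Phi=A+D^-+M-D^+$ shows that $e=\phi/(A+D^-)-1$ satisfies
$$|e|\le|X-1|+(1+|X-1|)(|M|+D^+).$$
Now (10) and the Cauchy-Schwarz inequality give $\|e\|_2^2\le C\delta$.

*Step 4: an exact integral.* Define, on $(0,1)$,
$$J=\operatorname{Im}\{e^{-i\vartheta}(v+\kappa-16\zeta)\}=\operatorname{Im}(v+\kappa)\cos\vartheta+\{16\zeta-\operatorname{Re}(v+\kappa)\}\frac{\operatorname{Im}M}{|\Phi|}.\tag{12}$$
The function $F=X(v+\kappa)\in\mathcal A$ vanishes at $\infty$ and tends to zero at $0$ and $1$. Apply (4) to $F$ and to $X$, and let $z$ approach these points along $\mathbb R\setminus[0,1]$. The endpoint limits are justified by dominated convergence, using (11) and the fact that $\operatorname{Im}(v+\kappa)$ vanishes at least linearly at the endpoints. We obtain
$$\int\operatorname{Im}F=\frac32\int\lambda\rho,\qquad\int\frac{\operatorname{Im}F}t=\int\frac{\operatorname{Im}F}{1-t}=0,\qquad-\int\frac{\operatorname{Im}X}t=\int\frac{\operatorname{Im}X}{1-t}=\pi.$$
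By (8), therefore,
$$\int_0^1\frac{|X|J}\lambda=\frac32\int\lambda\rho+32\pi\delta\le C\delta.\tag{13}$$

*Step 5: the second bound in (3).* Partition $(0,1)$ into
$$E_1=\{\operatorname{Im}\kappa\ge\tfrac1{10}\},\quad E_2=\{\operatorname{Im}\kappa<\tfrac1{10},\ |\zeta|\ge\tfrac12\},\quad E_3=\{\operatorname{Im}\kappa<\tfrac1{10},\ |\zeta|<\tfrac12\}.$$
We claim that
$$J\ge(1+|v|)/|\Phi|\quad\text{on }E_1\cup E_2.\tag{14}$$

Write $-iv=|v|e^{i\alpha}$ with $|\alpha|\le\pi/2$. For large $|v|$ we have $\sqrt{1-v^2}=-iv+O(1/|v|)$ and $\kappa=i+O(1/|v|)$. Hence $\operatorname{Im}M=\alpha+O(1/(1+|v|))$ by (9). Take $A$ large enough that $\cos\vartheta\ge1/2\ge1/|\Phi|$. As $\cos\alpha+\alpha\sin\alpha\ge1$, (12) gives
$$J\ge\tfrac12\operatorname{Im}\kappa+(|v|-C_0)/|\Phi|,$$
where $C_0$ does not depend on $A$. Choosing $A$ so that $|\Phi|\ge20(C_0+1)$ proves (14) on $E_1$.

Off $E_1$ we have $\operatorname{Re}(1+\kappa^2)\ge0.99$, so $|v|\le3$ and $|\operatorname{Im}M_0|\le0.21$. On $E_2$, both $\operatorname{Im}M$ and $16\zeta-\operatorname{Re}(v+\kappa)$ then have the sign of $\zeta$, with absolute values at least $1$ and $4$ respectively. This proves (14) on $E_2$.

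The constant $A$ is now fixed. Where $\rho>0$, put $x=\lambda\rho/(1+|v|)\le1$. There (9) gives $|\Phi|\le C+\log(1/x)$, and so $x|\Phi|^2\le C$. By (14),
$$\phi\rho\le C|X|J/\lambda\quad\text{on }E_1\cup E_2.\tag{15}$$

On $E_3$, (8) and $\delta\le1/10$ imply $\lambda\ge1/4$, whence $\rho\le12$. Therefore
$$\int_{E_3}\phi\rho=A\int_{E_3}(1+e)\rho\le A\delta+A\|e\|_2\sqrt{12\delta}\le C\delta.$$
Also, $J\ge-C(|\zeta|+\min(1,|v|))|M|$ on $E_3$. So (10) and the bound on $\|X-1\|_2$ give $\int_{E_3}|X|J/\lambda\ge-C\delta$. Together with (13) and (15), this yields $\int_{E_1\cup E_2}\phi\rho\le C\delta$. $\square$

**Proof of Lemma 4.4** Fix $\Lambda\ge20$. We drop the index $k$, and $o(1)$ refers to $k\to\infty$ with $\Lambda$ fixed. Put $\varepsilon=\int(f-\Lambda)^+\le1$. Apply Lemma 4.3 to $D=\log(f/\Lambda)$ with $\delta=(\varepsilon+1/k)/\Lambda$, and let $p$ be the function supplied by the hypothesis. With $\bar f=\min(f,\Lambda)$ and $\bar p=\min(p,\Lambda)$, we have
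$$\phi=(1+e)\{A+\log(\Lambda/\bar f)\},\qquad1+e\ge0,\qquad\Lambda\|e\|_2^2\le C\varepsilon+o(1),$$
$$\int\phi(\bar p-\bar f)\le\int\phi(f-\Lambda)^+\le C\varepsilon+o(1).$$

Let $u=\max(\bar f,\bar p/2)$. Replacing $\bar f$ by $u$ inside the logarithm can only lower $\phi(\bar p-\bar f)$. Moreover $|\bar p-\bar f|\le2u$ and $u^2\{A+\log(\Lambda/u)\}^2\le C\Lambda u$, while $\int u\le2$ eventually. Removing $e$ by the Cauchy-Schwarz inequality gives
$$\int\{A+\log(\Lambda/u)\}(\bar p-\bar f)\le C\sqrt\varepsilon+o(1).\tag{16}$$

Let $g$ and $g_0$ be the truncations of $p$ and $f_0$ to the range $[1/\Lambda,\Lambda]$. Choose a continuous $\chi\ge0$, not depending on $k$, with
$$\int|\chi-\log(\Lambda/g_0)|\,(\Lambda+f_0)\le1/\Lambda.\tag{17}$$
Since $\log g\to\log g_0$ in $L_1$, we may replace $\log(\Lambda/u)$ by $\chi+\log(g/u)$ in (16), at a cost of $1/\Lambda+o(1)$. We bound the two resulting terms from below.

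Where $p\ge1/\Lambda$, we have $(\bar p-\bar f)\log(g/u)\ge\{(\bar p-\bar f)^+\}^2/(2\bar p)$. Elsewhere this product is at least $-2u\log^+\{1/(\Lambda u)\}\ge-1/\Lambda$. With $d=\int_{p\ge1/\Lambda}(\bar p-\bar f)^+$, it follows that eventually
$$\int(\bar p-\bar f)\log(g/u)\ge d^2/4-1/\Lambda.$$
Weak convergence gives $\int(A+\chi)(p-f)=o(1)$. Using (17) on $\{f_0>\Lambda\}$,
$$\int(A+\chi)(\bar p-\bar f)\ge\int\chi(f-\Lambda)^+-A\int(f_0-\Lambda)^+-1/\Lambda-o(1).$$
Therefore
$$\frac{d^2}4+\int\chi(f-\Lambda)^+\le C\sqrt\varepsilon+\frac3\Lambda+A\int(f_0-\Lambda)^++o(1).\tag{18}$$

The right side is eventually bounded by an absolute constant. The set $B=\{\chi\le\frac13\log\Lambda\}$ is closed, so weak convergence, (17) and (18) give
$$\limsup_k\varepsilon\le\int_Bf_0+\frac C{\log\Lambda}\le\int_{f_0>\sqrt\Lambda}f_0+\frac {C'}{\log\Lambda}.$$
This tends to zero as $\Lambda\to\infty$. By (18), so does $\limsup_kd$. The lemma now follows from
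$$\tfrac12\|f-f_0\|_1=\int(f_0-f)^+\le d+1/\Lambda+\int(f_0-\Lambda)^++o(1).\qquad\square$$

**Proof of Theorem 3.1** Choose $1/b<a_1<a_2<a_3<1$. Choose $\tau_0,\beta_0>0$ so that the events $\tau\in[\tau_0,2\tau_0]$ and $\beta\in[\beta_0,2\beta_0]$ have positive prior probability. If $\beta$ is bounded away from zero, let $\beta_n$ be a fixed positive lower bound for it. Otherwise $\sigma_0$ is squared exponential, and we put $\beta_n=(\log n)^{-2}$. Define
$$\Gamma_n=\{\gamma:N\le n^{a_2},\ \tau\ge\tau_0,\ \beta\ge\beta_n\}.$$

*Step 1: replacing $P_n$ by a density.* Divide $[0,1]$ into $m=\lceil n^{a_3}\rceil$ equal intervals $I_j$. Write $P_0$ for the law with density $f_0$, and let $p_n$ be the density of $\sum_jP_n(I_j)P_0(\cdot\mid I_j)$. The quantity $\|p_n-f_0\|_1=\sum_j|P_n(I_j)-P_0(I_j)|$ has mean at most $\sqrt{m/n}$. By the bounded difference inequality it tends to zero almost surely.

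Let $\Delta_\gamma=\|\int\sigma_\gamma(\cdot,t)\,d(P_n-p_n)(t)\|_\gamma$. This is the norm of the average of the independent, centered vectors
$$\sigma_\gamma(\cdot,y_i)-E\{\sigma_\gamma(\cdot,y_i)\mid\text{the interval containing }y_i\}.$$
By (5), each has norm at most $c(N/m)^q$. The bounded difference inequality gives
$$\Pr\{\sqrt n\,\Delta_\gamma>c(N/m)^q(1+\log n)\}\le e^{-(\log n)^2/2}.$$
Round $\tau$ and $\beta$ up to powers of two, obtaining $\gamma^*$. Then $S_\gamma\le2S_{\gamma^*}$ by (A1), so $\Delta_\gamma^2\le2\Delta_{\gamma^*}^2$. The set $\Gamma_n$ produces $O(\log^2n)$ values of $\gamma^*$. By the Borel-Cantelli lemma, $\sup_{\Gamma_n}n\Delta_\gamma^2\to0$ almost surely. Both limits survive if we replace $p_n$ by a bounded density within $L_1$ distance $n^{-2}$, and we do so. From now on we fix a data sequence for which they hold and for which $P_n\to P_0$ weakly.

Let $\tilde f_\gamma=f_{\tilde w_\gamma}$ be the fit of $p_n$. Subtract the two versions of (2), with $u=\hat w_\gamma-\tilde w_\gamma$, to get
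$$\frac{\|u\|_\gamma^2}n+\int(\hat f_\gamma-\tilde f_\gamma)\log\frac{\hat f_\gamma}{\tilde f_\gamma}\le\Delta_\gamma\|u\|_\gamma.$$
By Pinsker's inequality, $\|\hat f_\gamma-\tilde f_\gamma\|_1^2\le n\Delta_\gamma^2/4\to0$ uniformly on $\Gamma_n$.

*Step 2: consistency of the modes.* We show that
$$\sup_{\gamma\in\Gamma_n}\|\hat f_\gamma-f_0\|_1\to0.\tag{19}$$
Take any sequence $\gamma=\gamma_n\in\Gamma_n$. By passing to subsequences, assume that $\inf\beta>0$ or that $\beta\to0$. By (2) and Lemma 4.1,
$$\Big|\int\psi\,d(P_n-\hat f_\gamma)\Big|\le C\|\psi\|_\gamma\sqrt{(\log n)/n}.\tag{20}$$

In the first case choose $\omega_0>0$ with $S(\omega_0)>0$. A function $\psi$ whose Fourier transform is bounded and supported in $|\omega|\le\omega_0\inf\beta$ has $\|\psi\|_\gamma^2\le C_\psi\beta/\tau^2=O(n^{a_2})$. These functions determine measures on $[0,1]$, because the characteristic functions of such measures are entire.

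In the second case the covariance is squared exponential. Expanding $e^{2\beta^2st}$ in a power series shows that
$$\|t^ke^{-\beta^2t^2}\|_\gamma^2\le\tau^{-2}k!\,(2\beta^2)^{-k}.\tag{21}$$
For fixed $k$ this is at most a power of $\log n$, and $t^ke^{-\beta^2t^2}\to t^k$ uniformly.

In either case (20) shows that $\hat f_\gamma\to f_0$ weakly, and hence that $\tilde f_\gamma\to f_0$ weakly. The fits are Hölder continuous by (5). Lemmas 4.2 and 4.4 give $\|\tilde f_\gamma-f_0\|_1\to0$, which proves (19).

*Step 3: large hyperparameters.* Lemma 4.1 gives $\int m_\gamma\,dH\ge e^{-o(n)}$. For $N>n^{a_1}$ and large $n$ it also gives $m_\gamma\le(nN)^{Cn}\le\exp(N^b/2)$. Hence
$$\Pi(N>n^{a_1}\mid\mathbf y)\le\exp\{o(n)-n^{a_1b}/2\}\,E\exp(N^b)\to0.$$

*Step 4: small hyperparameters.* Given $\gamma$, define a random $\gamma'=(\tau',\beta')$ as follows. If $\tau<\tau_0$, redraw $\tau$ from its prior conditioned on $[\tau_0,2\tau_0]$. If $\beta<\beta_n$, independently redraw $\beta$ from its prior conditioned on $[\beta_0,2\beta_0]$. Otherwise leave the coordinate unchanged. By independence, when $\gamma\sim H$ the law of $\gamma'$ is at most $C_HH$, for a constant $C_H$.

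Suppose that $N\le n^{a_1}$ and that $n$ is large, so that $\gamma'\in\Gamma_n$. We claim that there is a $w'$ with
$$\|w'\|_{\gamma'}\le\|\hat w_\gamma\|_\gamma,\qquad\|\log f_{w'}-\log\hat f_\gamma\|_\infty=o(1)\tag{22}$$
uniformly. If $\beta'=\beta$, take $w'=\hat w_\gamma$.

Otherwise the covariance is squared exponential and $\beta<(\log n)^{-2}$. Since $\operatorname{Var}(W^{(k)}(0)\mid\gamma)=\tau^2\beta^{2k}(2k)!/k!$, the $k$th Taylor coefficient of the entire function $\hat w_\gamma$ is at most $\|\hat w_\gamma\|_\gamma\tau(2\beta)^k/\sqrt{k!}$ in absolute value. With $l=\lceil\log n\rceil$, put
$$w'(t)=\{\hat w_\gamma(t)-\hat w_\gamma(0)\}\,e^{-\beta'^2t^2}\sum_{j=0}^l\frac{(\beta't)^{2j}}{j!}.$$
The multiplier differs from $1$ by at most $(2\beta_0)^{2l+2}/(l+1)!$, which is smaller than any power of $1/n$. As $\|\hat w_\gamma\|_\infty\le\tau\|\hat w_\gamma\|_\gamma\le n^2$, the second part of (22) holds. For the first part use (21), $\tau'\ge\tau$, $(2j)!\le4^j(j!)^2$ and $\binom{k+2j}k\le(2l+1)^k$. These give
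$$\|w'\|_{\gamma'}\le\|\hat w_\gamma\|_\gamma\,(l+1)\sum_{k\ge1}\Big(\frac{\beta\sqrt{4l+2}}{\beta_0}\Big)^k\le\|\hat w_\gamma\|_\gamma$$
for large $n$, which proves (22).

Now let $B_n=\{\gamma:N\le n^{a_1},\ \|\hat f_\gamma-f_0\|_1>\epsilon\}$. By (2) and (6), the value of (1) at $w'$, for $P=P_n$ and parameter $\gamma'$, is at most $\Psi_{\gamma'}-nK(\hat f_{\gamma'},f_{w'})$. By (22) it is at least $\Psi_\gamma-o(n)$. For $\gamma\in B_n$, (19), (22) and Pinsker's inequality thus give
$$\Psi_{\gamma'}\ge\Psi_\gamma+n\epsilon^2/2-o(n).$$
By Lemma 4.1, eventually $m_\gamma\le e^{-n\epsilon^2/4}m_{\gamma'}$ throughout $B_n$. Integrating over $\gamma$ and $\gamma'$ yields $\Pi(B_n\mid\mathbf y)\le C_He^{-n\epsilon^2/4}$. With Step 3 and Lemma 4.1(ii), this proves that $\Pi(\|f_W-f_0\|_1>2\epsilon\mid\mathbf y)\to0$. The assertion about the predictive density follows by convexity. $\square$

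**Proof of Theorem 5.1** Each requirement below is met by taking $n_i$ large in terms of $i$ and $n_1,\dots,n_{i-1}$. If $\sum_ik_in_i^{-1/2}(3^{k_i}n_i)^{1/4}<\infty$, then (A2) holds with $q=1/8$. The reproducing kernel Hilbert space contains that of the squared exponential covariance, which is dense in $C[0,1]$. So $W$ has full support.

Write $n=n_i$ and $k=k_i$, and omit $\gamma$. Put $\psi_1(t)=\sum_{j\le k}\cos(2\pi3^jt)$ and $\psi(t)=\psi_1(nt)$, so that $\|\psi\|^2\le k\sqrt n$. On the support of $h_l$ with $l\ge i$ we have $\psi\ge k/2$. The components with $l<i$ contribute $o(1)$ to $\int\psi f_0$, by the Riemann-Lebesgue lemma. Chebyshev's inequality, the Borel-Cantelli lemma and (20), which does not use (A1), now give, almost surely,
$$\int\psi\hat f\ge2^{-i-1}k-o(1).\tag{23}$$

Split the second formula in (2) according to the terms of $\sigma_0$. The squared exponential term and the blocks before $i$ contribute a function with Lipschitz constant at most $C_i\|\hat w\|=O(C_i\sqrt{n\log n})$, where $C_i$ depends only on those blocks. The blocks after $i$ contribute at most $2n\sum_{l>i}k_ln_l^{-1/2}=o(1/k)$ uniformly. Block $i$ contributes $U(nt)$, where $U$ is a trigonometric polynomial with frequencies $3,\dots,3^k$. On each cell $[j/n,(j+1)/n]$, therefore, $\hat f(t)$ equals its cell average times $\{1+o(1/k)\}f_U(nt)$, with $f_U$ extended periodically.

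Suppose that $\|\hat f-f_0\|_1\to0$ along a subsequence of the $n_i$. Then $\hat f$ is close in $L_1$ to its cell averages, so $\|f_U-1\|_1\to0$. Thus $\log f_U=U-\log\int e^U$ tends to zero in measure. Lacunary polynomials satisfy $\|U\|_r\le C\sqrt r\,\|U\|_2$ for $r\ge2$ (Zygmund 1959, Chapter V). The case $r=4$ and the Paley-Zygmund inequality force $\|\log f_U\|_2\to0$, and hence $\|U\|_2\to0$. The bounds for all $r$ then give $\|f_U\|_2\le\|e^U\|_2=O(1)$. It follows that
$$\int\psi\hat f=\int\psi_1f_U+o(1)=O(\sqrt k).$$
This contradicts (23), since $2^{-i}\sqrt{k_i}\to\infty$. So $\liminf_i\|\hat f-f_0\|_1>0$, and Lemma 4.1(ii) completes the proof. $\square$

**Proof of Theorem 6.2** Let $f\in\mathcal E_m$ and let $\phi=Y-X\log f$ be a test function. It is analytic off $[0,1]$ and has real boundary values, so it extends across $(0,1)$ by reflection. It is bounded near $0$ and $1$, and it is $O(|z|^m)$ at infinity. Hence $\phi$ is a polynomial of degree at most $m$, and $\int\phi f=\int\phi\,dP$ when $f=f_m[P]$.

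Both sequences in the theorem converge weakly to $f_0$, the second almost surely, because their moments converge. The first assertion follows from Lemma 4.4 with $p_k=f_0$.

For the second, let $\eta_n$ be the supremum of $|P_n(B)-P_0(B)|$ over unions $B$ of at most $m_n$ intervals. This class has Vapnik-Chervonenkis dimension $2m_n$. So $E\eta_n\le C\sqrt{m_n/n}$, and $\eta_n\to0$ almost surely by the bounded difference inequality. Given a test function $\phi$, form $p_n$ by removing mass $\eta_n$ from $f_0$ where $\phi$ is largest. Every set $\{\phi>s\}$ belongs to the class, and therefore
$$\int_{\phi>s}p_n=\{P_0(\phi>s)-\eta_n\}^+\le P_n(\phi>s).$$
Integrating over $s>0$ gives $\int\phi p_n\le\int\phi\,dP_n=\int\phi f_{m_n}[P_n]$. Lemma 4.4 applies. $\square$

## References

Barron, A. R. and Sheu, C.-H. (1991), "Approximation of Density Functions by Sequences of Exponential Families", *Annals of Statistics*, 19, 1347-1369.

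Borwein, J. M. and Lewis, A. S. (1991), "Convergence of Best Entropy Estimates", *SIAM Journal on Optimization*, 1, 191-205.

Devroye, L. (1983), "The Equivalence of Weak, Strong and Complete Convergence in $L_1$ for Kernel Density Estimates", *Annals of Statistics*, 11, 896-904.

Devroye, L. and Lugosi, G. (2001), *Combinatorial Methods in Density Estimation*, Springer, New York.

Eggermont, P. P. B. and LaRiccia, V. N. (1999), "Optimal Convergence Rates for Good's Nonparametric Maximum Likelihood Density Estimator", *Annals of Statistics*, 27, 1600-1615.

Garnett, J. B. (1981), *Bounded Analytic Functions*, Academic Press, New York.

Jones, P. W. (1983), "$L^\infty$ Estimates for the $\bar\partial$ Problem in a Half-Plane", *Acta Mathematica*, 150, 137-152.

Kim, J., Ghosh, I., Pati, D. and Bandyopadhyay, D. (2026), "Finite-Rank Logistic Gaussian Processes with Exact Likelihood for Conditional Density Estimation", arXiv:2610.09452.

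Kislyakov, S. V. (1999), "Interpolation of $H^p$-Spaces: Some Recent Developments", *Israel Mathematical Conference Proceedings*, 13, 102-140.

Lenk, P. J. (1988), "The Logistic Normal Distribution for Bayesian, Nonparametric, Predictive Densities", *Journal of the American Statistical Association*, 83, 509-516.

Leonard, T. (1978), "Density Estimation, Stochastic Processes and Prior Information", *Journal of the Royal Statistical Society, Series B*, 40, 113-146.

Mead, L. R. and Papanicolaou, N. (1984), "Maximum Entropy in the Problem of Moments", *Journal of Mathematical Physics*, 25, 2404-2417.

Royen, T. (2014), "A Simple Proof of the Gaussian Correlation Conjecture Extended to Some Multivariate Gamma Distributions", *Far East Journal of Theoretical Statistics*, 48, 139-145.

Schwartz, L. (1965), "On Bayes Procedures", *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 4, 10-26.

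Silverman, B. W. (1982), "On the Estimation of a Probability Density Function by the Maximum Penalized Likelihood Method", *Annals of Statistics*, 10, 795-810.

Tokdar, S. T. (2007), "Towards a Faster Implementation of Density Estimation with Logistic Gaussian Process Priors", *Journal of Computational and Graphical Statistics*, 16, 633-655.

Tokdar, S. T. and Ghosh, J. K. (2007), "Posterior Consistency of Logistic Gaussian Process Priors in Density Estimation", *Journal of Statistical Planning and Inference*, 137, 34-42.

Tokdar, S. T., Jiang, S. and Cunningham, E. L. (2024), "Heavy-Tailed Density Estimation", *Journal of the American Statistical Association*, 119, 163-175.

van der Vaart, A. W. and van Zanten, J. H. (2008), "Rates of Contraction of Posterior Distributions Based on Gaussian Process Priors", *Annals of Statistics*, 36, 1435-1463.

van der Vaart, A. W. and van Zanten, J. H. (2009), "Adaptive Bayesian Estimation Using a Gaussian Random Field with Inverse Gamma Bandwidth", *Annals of Statistics*, 37, 2655-2675.

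Zygmund, A. (1959), *Trigonometric Series*, Volume I, 2nd edition, Cambridge University Press, Cambridge.
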